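# GLOBAL SUM ON SYMMETRIC NETWORKS CAN TAKE LONGER THAN THE DIAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In the global sum problem, each of $n$ processors must learn the sum of all their initial values, and a directed edge carries one number per time step. Faber conjectured that $D$ steps suffice on every vertex transitive network of diameter $D$, and he proved this for $D=2$. We show that the conjecture fails for every $D\ge3$. There are directed Cayley graphs of diameter $D$ that need at least $\lfloor(3D-1)/2\rfloor$ steps, and undirected ones that need at least $\lfloor(9D+2)/7\rfloor$. The graphs have large degree. The bounds hold for exact deterministic algorithms, linear or not, even if a message may hold $n^\delta$ numbers of bounded length, where $\delta>0$ depends on $D$. If a message may hold $O(\log n)$ numbers, then $2D-2$ steps suffice on every vertex transitive network with $D\ge2$.*

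A network is a finite, strongly connected directed graph whose $n$ vertices are processors. An undirected edge counts as two opposite directed edges. The Cayley graph of a group with generating set $S$ has an edge from $g$ to $gs$ for each $s\in S$. It is vertex transitive, and it is undirected when $S=S^{-1}$.

In *global sum*, every processor is given a value and must output the sum of all the values. During a time step each directed edge carries one message. The message may be any function of the sender's value and of everything the sender has received, and the algorithm may be designed with full knowledge of the graph. Algorithms are deterministic and must be exact on all inputs.

The size of the messages has to be limited. Suppose the values lie in $\{0,\dots,B-1\}$, where $B\ge2$ is arbitrary. An algorithm has *width* $\beta$ if each message has at most $(nB)^\beta$ possibilities, counting silence as one of them. Thus a message has room for $\beta$ partial sums. We also admit linear algorithms on real values. Such an algorithm has width $\beta$ if each message consists of at most $\beta$ linear combinations of numbers known to the sender. Faber [1] posed the following problem for algorithms of constant width.

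**Problem A.** *Can global sum be done in $D$ time steps on every vertex transitive graph of diameter $D$?*

Faber calls a graph *sum optimal* when $D$ steps suffice, and he conjectured that the answer is yes. At least $D$ steps are necessary, and collecting the sum at one vertex and broadcasting it takes at most $2D$. He showed that $m$ steps suffice on a regular graph with $m+1$ distinct eigenvalues. He also showed that distance regular graphs, products of sum optimal Cayley graphs, and all graphs of diameter 2 are sum optimal. The case of diameter 3 was left open.

A related conjecture of Georgopoulos [2] says that on any connected undirected graph the all-ones matrix is a product of $D$ matrices supported on the edges and the diagonal. Hendrickx, Jungers, Olshevsky and Vankeerberghen [3] refuted it with a graph on ten vertices that needs three factors. That graph has diameter 2, so it is sum optimal and does not settle Problem A. We know of no earlier vertex transitive graph that has been shown to need more than $D$ steps.

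We answer Problem A negatively for every $D\ge3$, with an excess proportional to $D$. The number of steps required can be at least

$$\left\lfloor\frac{3D-1}{2}\right\rfloor\ \text{ on directed Cayley graphs},\qquad \left\lfloor\frac{9D+2}{7}\right\rfloor\ \text{ on undirected Cayley graphs},$$

even at width $n^{\delta}$ for some $\delta=\delta(D)>0$. These are Theorems 5 and 6. In the other direction, Theorem 8 lowers the bound $2D$ to $2D-2$ on vertex transitive graphs at width $O(\log n)$. At that width our bounds meet for $D=3$.

We begin with the obstruction. It uses bottleneck edges that fail to hear from one particular source, a device found in the sum-networks of Rai and Dey [4]. Similar counting appears in Csirmaz's bound for secret sharing [5]. Our main task is to realize this obstruction in a Cayley graph whose diameter is much smaller than the time allowed.

Fix a number $T$ of steps. A *timed edge* is an edge together with a time in $\{1,\dots,T\}$. A *timed walk* is a walk whose edges are given strictly increasing times.

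**Lemma 1.** *Let $x_1,\dots,x_N,y_1,\dots,y_N$ be distinct vertices, with $N\ge2$. Let $Z$ be a set of timed edges such that a timed walk from $x_i$ to $y_j$ meets $Z$ if and only if $i\ne j$. If an algorithm of width $\beta$ does global sum in $T$ steps, then*

$$N\le\beta\,|Z|\,(1+\log_2n).$$

**Proof.** Give $x_i$ the value $\xi_i$ and all other vertices the value 0. Let $Z_j$ consist of the members of $Z$ that begin a timed walk to $y_j$. Trace the computation of $y_j$ backwards, stopping at members of $Z$. This shows that its output is determined by $\xi_j$ and the messages on $Z_j$. Those messages do not depend on $\xi_j$, since otherwise a timed walk from $x_j$ to $y_j$ would meet $Z$.

Suppose that $\xi$ and $\xi'$ produce the same messages on $Z$. Replace $\xi_j$ and $\xi'_j$ by 0. The messages on $Z_j$ do not change, so $y_j$ now gives the same output on both inputs. Hence $\sum_{i\ne j}\xi_i=\sum_{i\ne j}\xi'_i$ for every $j$, and so $\xi=\xi'$. Therefore $B^N\le(nB)^{\beta|Z|}$, which gives the bound. For a linear algorithm on real values, comparing dimensions gives $N\le\beta|Z|$. ∎

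We also need small groups without short relations. The following argument is that of Margulis [6].

**Lemma 2.** *For $m\ge2$ and $g\ge1$, the free group of rank $m$ has a finite quotient of order $m^{O(g)}$ in which distinct reduced words of length at most $g$ remain distinct.*

**Proof.** The matrices $X=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $Y=\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group, by Sanov's theorem. Hence so do the matrices $X^iYX^{-i}$ for $1\le i\le m$. These and their inverses have entries of size $O(m^2)$, so words of length at most $g$ have entries of size $m^{O(g)}$. Reduce modulo a prime of size $m^{O(g)}$ that exceeds twice the absolute value of every such entry. ∎

Discussion. From now on $D\ge3$, $0\le k<D/2$ and $T=D+k$. Implied constants depend only on $D$. In a graph of diameter $D$ we cannot control all the walks of length $T$ between two vertices, because any $k$ steps at the two ends can be joined by at most $D$ steps in the middle. We show next that this is essentially the only limitation. After the steps at the ends are known, we can dictate the steps in the middle.

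Let $H$ be a finite group. Let $\Sigma$ be a family of at least two nonempty subsets of $H$, closed under inversion. We call its members *colors*. A word of colors *covers* the elements of the corresponding product of subsets. Its inverse is obtained by reversing it and inverting each color.

A *context* is a pair $(a,b)$ of words of colors with $|a|+|b|\le k$. For $\pi\in\Sigma^D$ we define the *expansions* of $a\pi b$ in one of two ways.

- In the *directed case*, the only expansion is $a\pi b$ itself.
- In the *undirected case*, an expansion is a word of length at most $T$ obtained from $a\pi b$ by repeatedly inserting adjacent pairs $\sigma\sigma^{-1}$ with $\sigma\in\Sigma$. We keep track of which colors were there originally.

A *route* for $(a,\pi,b)$ from $g_0$ to $g_l$ consists of an expansion $\sigma_1\cdots\sigma_l$ and a sequence $g_0,\dots,g_l$ in $H$ with $g_{t-1}^{-1}g_t\in\sigma_t$ for all $t$. The pairs $(g_{t-1},g_t)$ are its steps.

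Fix distinct $x_1,\dots,x_N\in H$ and distinct $y_1,\dots,y_N\in H$, with $N\ge2$, and a set $K\subseteq H\times H$. Call $\pi\in\Sigma^D$ *safe* for $(a,b)$ if the routes for $(a,\pi,b)$ satisfy one of the following conditions.

**(S1)** No route goes from an $x_i$ to a $y_j$ with $i\ne j$.

**(S2)** No route goes from an $x_i$ to $y_i$. Moreover, there is an index $\mu$ with $k<\mu\le D-k$ such that, on every route from an $x_i$ to a $y_j$, the step belonging to the $\mu$-th color of $\pi$ lies in $K$.

**Theorem 3.** *Suppose that for every context, every element of $H$ is covered by a safe word. Then there are a group $C$ of order $|\Sigma|^{O(1)}$ and a Cayley graph of diameter $D$ on $H\times C$, undirected in the undirected case, with the following property. If an algorithm of width $\beta$ does global sum on it in $D+k$ steps, then*

$$N\le\beta\,T\,|K|\,|C|^2(1+\log_2n).\tag{1}$$

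**Proof.** *The graph.* A *report* is a triple $(a,b,\varepsilon)$, where $(a,b)$ is a context and $\varepsilon=\pm1$. A *schedule* $\Pi$ consists of a word $\pi=\pi_1\cdots\pi_D\in\Sigma^D$, reports $r_1,\dots,r_D$, and a serial number in $\{0,\dots,2TD\}$. We impose one condition: if more than $D/2$ of the reports equal $(a,b,\varepsilon)$, then $\pi^\varepsilon$ must be safe for $(a,b)$.

A *label* is a pair $(\Pi,i)$ with $1\le i\le D$. It has *slot* $i$ and color $\pi_i$. A *letter* is a label or its formal inverse. The inverse has the same schedule and slot, and the inverse color. Write $\operatorname{col}\alpha$ for the word of colors of a word $\alpha$ of letters, and put

$$w_\Pi=(\Pi,1)(\Pi,2)\cdots(\Pi,D).$$

There are $|\Sigma|^{O(1)}$ labels. Apply Lemma 2, with $g=2T$, to the free group on the labels and one further symbol $\#$, which is not a letter. Call the quotient $L$ and let $C=L^D$.

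An element $\nu\in L$ is *permitted* for the label $\lambda=(\Pi,i)$ if the following holds. Whenever $\varepsilon=\pm1$ and $\alpha,\alpha'$ are words of letters with

$$|\alpha|+|\alpha'|<T,\qquad \alpha\,\nu^\varepsilon\alpha'=\#\ \text{ in }L,\tag{2}$$

the reduced form of $\alpha\lambda^\varepsilon\alpha'$ is

$$\alpha_0\,w_\Pi^\varepsilon\,\alpha_0',\tag{3}$$

where $\alpha_0,\alpha_0'$ contain no letter of $\Pi$ and $r_i=(\operatorname{col}\alpha_0,\operatorname{col}\alpha_0',\varepsilon)$.

The generators with letter $\lambda=(\Pi,i)$ are the elements

$$\bigl(h,(\lambda,\dots,\lambda,\nu,\lambda,\dots,\lambda)\bigr)\in H\times C,$$

where $h\in\pi_i$, and $\nu$ is permitted for $\lambda$ and stands in coordinate $i$. In the undirected case we add their inverses, with letter $\lambda^{-1}$. If a generator has more than one description, we fix one. Every edge then has a letter.

*The diameter is at most $D$.* Let $h\in H$ and $(c_1,\dots,c_D)\in C$. If $c_i$ is the image of a reduced word of length at most $2T$, that word is unique, and we call it $\omega_i$. Choose a serial number that occurs in none of the $\omega_i$. If

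$$\omega_i^{\,\varepsilon}=\alpha_0^{-1}\,\#\,(\alpha_0')^{-1}$$

for a sign $\varepsilon$ and reduced words $\alpha_0,\alpha_0'$ of letters with total length at most $k$, put $r_i=(\operatorname{col}\alpha_0,\operatorname{col}\alpha_0',\varepsilon)$. Choose the remaining reports arbitrarily.

If a report $(a,b,\varepsilon)$ has a majority, choose $\pi$ so that $\pi^\varepsilon$ is safe for $(a,b)$ and covers $h^\varepsilon$. Otherwise choose any $\pi\in\Sigma^D$ that covers $h$. This defines a schedule $\Pi$ whose word covers $h$.

For each $i$ there is a unique $\nu_i\in L$ such that replacing $\lambda=(\Pi,i)$ by $\nu_i$ in $w_\Pi$ gives $c_i$. It is enough to show that $\nu_i$ is permitted for $\lambda$, for then $(h,(c_1,\dots,c_D))$ is a product of $D$ generators.

Suppose that (2) holds for $\nu_i$, and write $w_\Pi^\varepsilon=u\lambda^\varepsilon u'$. Then

$$c_i^{\,\varepsilon}=u\,\nu_i^\varepsilon u'=u\,\alpha^{-1}\,\#\,(\alpha')^{-1}u'.$$

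The last word has length less than $2T$. Hence $\omega_i$ exists and $\omega_i^{\,\varepsilon}=\alpha_0^{-1}\#(\alpha_0')^{-1}$, where $\alpha_0$ and $\alpha_0'$ are the reduced forms of $\alpha u^{-1}$ and $(u')^{-1}\alpha'$. By the choice of the serial number, these contain no letter of $\Pi$. So (3) is the reduced form of $\alpha\lambda^\varepsilon\alpha'$. Its length is at most $T$, so $|\alpha_0|+|\alpha_0'|\le k$, and $r_i$ has the required value.

*The short walks.* Let $c^*=(\#,\dots,\#)$. Consider any walk of length at most $T$ from $H\times\{1\}$ to $H\times\{c^*\}$. Every slot $i$ occurs in it, since otherwise coordinate $i$ would express $\#$ as a word of at most $T$ letters. In particular, the diameter is exactly $D$. It also follows that at least $D-k$ slots occur exactly once.

For each such slot, the corresponding coordinate gives an equation (2). So the word of the walk has a reduced form (3), with $|\alpha_0|+|\alpha_0'|\le k$. Since $k<D$, the reduced word determines $\Pi$, $\varepsilon$, $\alpha_0$ and $\alpha_0'$. Thus at least $D-k>D/2$ reports of $\Pi$ equal

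$$(a,b,\varepsilon)=(\operatorname{col}\alpha_0,\operatorname{col}\alpha_0',\varepsilon),$$

and $\pi^\varepsilon$ is safe for $(a,b)$. The projection of the walk to $H$ is a route for $(a,\pi^\varepsilon,b)$. In the directed case this is so because no inverse letters occur, and the word is already reduced.

We call $\Pi$ the schedule of the walk. The walk contains all $D$ labels of $\Pi$, up to sign, and at most $k$ letters of other schedules. Therefore *any schedule that supplies more than $k$ letters of the walk is the schedule of the walk.*

*The cut.* We apply Lemma 1 to the vertices $(x_i,1)$ and $(y_j,c^*)$. For a timed walk between them with $i\ne j$, the safe word $\pi^\varepsilon$ violates (S1), so it satisfies (S2). Put into $Z$ the timed edge belonging to its $\mu$-th color. Doing this for all such walks gives $|Z|\le T|K||C|^2$.

It remains to show that no timed walk with $i=j$ meets $Z$. Suppose that $e\in Z$ was taken from the walk $Q_1eQ_2$, with schedule $\Pi$, and that $Q_1'eQ_2'$ is a timed walk from some $(x_i,1)$ to $(y_i,c^*)$. Then $Q_1eQ_2'$ and $Q_1'eQ_2$ are also timed walks from $H\times\{1\}$ to $H\times\{c^*\}$. Since $k<\mu\le D-k$, each of $Q_1e$ and $eQ_2$ contains more than $k$ letters of $\Pi$. So both new walks have schedule $\Pi$, and both contain all its labels.

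At least $D-k$ labels of $\Pi$ occur exactly once in $Q_1eQ_2$, up to sign. If such a label occurs in $Q_1$, it is absent from $eQ_2$, so it occurs in $Q_1'$. Likewise, if it occurs in $Q_2$, it occurs in $Q_2'$. Hence $Q_1'eQ_2'$ contains at least $D-k>k$ letters of $\Pi$, and its schedule is $\Pi$. The schedule determines $(a,\pi^\varepsilon,b)$, so we have a route for this triple from $x_i$ to $y_i$. This contradicts (S2). Lemma 1 now gives (1). ∎

Discussion. To use (1), we need the number of colors to be far smaller than $N$. Let $V$ be a finite-dimensional space over a finite field $F$, and let a finite group $R$ act linearly on $V$. All three will depend only on $D$. For a large integer $M$ we take

$$H=V^M\rtimes R,\qquad (v,\rho)(v',\rho')=(v+\rho\cdot v',\ \rho\rho').$$

We shall choose a family of *moves*, closed under inversion. Each move is a set $W^M\times\{\rho\}$, with $W$ a subspace of $V$. The colors are the nonempty subsets of moves obtained by prescribing at most $\dim V$ of the $M$ coordinates. In particular, moves are colors, and $|\Sigma|=M^{O(1)}$.

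For $v\in V^M$, let $\langle v\rangle\subseteq V$ be the span of its coordinates. The next lemma is a form of the familiar fact that one coordinate certifies that two strings differ.

**Lemma 4.** *Suppose a word of moves covers $(v,\rho)$. Then each move can be replaced by a color contained in it so that the new word still covers $(v,\rho)$, and every $(v',\rho)$ that it covers satisfies $\langle v'\rangle\supseteq\langle v\rangle$.*

**Proof.** Choose at most $\dim V$ coordinates of $v$ that span $\langle v\rangle$. Write $(v,\rho)$ as a product of elements of the moves. In each move, prescribe the chosen coordinates to have the values they have in that factor. Every resulting product agrees with $v$ in those coordinates. ∎

We call this *refining* the word.

**Theorem 5.** *For every $D\ge3$ there are a $\delta>0$ and infinitely many directed Cayley graphs of diameter $D$ on which every algorithm for global sum of width at most $n^\delta$ takes at least $\lfloor(3D-1)/2\rfloor$ steps.*

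**Proof.** Let $k=\lfloor(D-3)/2\rfloor$, so that $D\ge2k+3$. Choose a prime $p$ with $2D<p<4D$. Let $F$ be the field of order $p^2$ and let $R$ be its additive group. Fix an additive surjection $F\to\mathbb Z_p$, and call the image of a point its *level*. Each level contains $p$ points.

*The space.* We use the standard way of sharing a secret separately among each authorized set (see [7]). Take symbols $f_1,f_2$ and put $f_3=f_2-f_1$. For each $\tau\in\{1,2,3\}$ and each $(k+1)$-subset $\gamma$ of $F$, take a *block* $(\tau,\gamma)$ of symbols $e(\tau,\gamma,\theta)$ with $\theta\in\gamma$. We call $e(\tau,\gamma,\theta)$ a *share at $\theta$*. Let $V_0$ be the $F$-space generated by $f_1$, $f_2$ and the shares, subject only to the relations

$$\sum_{\theta\in\gamma}e(\tau,\gamma,\theta)=f_\tau .$$

The blocks are disjoint. So any set of shares that contains no whole block is, together with $f_1$ and $f_2$, linearly independent.

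Let $V$ be the space of polynomials in $z$ of degree less than $D$ with coefficients in $V_0$. It contains $V_0$ as the constants. Put $J(\theta)=V_0\,(z-\theta)^{D-1}$. Since $p>D$, the Vandermonde determinant shows that any $D$ of the spaces $J(\theta)$ span $V$. Differentiating and applying the same determinant shows that any fewer than $D$ of them form a direct sum with $V_0$.

Let $W(\theta)$ be the span of $J(\theta)$ and all the shares at $\theta$. The *subspaces at $\theta$* are $W(\theta)$, the lines spanned by single shares at $\theta$, and the zero space. Let $\rho\in R$ act on $V$ by

$$f_\tau\mapsto f_\tau,\qquad e(\tau,\gamma,\theta)\mapsto e(\tau,\gamma+\rho,\theta+\rho),\qquad z\mapsto z-\rho .$$

It carries the subspaces at $\theta$ to those at $\theta+\rho$.

*The moves.* These are the sets $W^M\times\{\rho\}$, where $W$ is a subspace at some $\theta$ such that both $\theta$ and $\rho-\theta$ have level $0$ or $\pm1$. This family is closed under inversion.

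Think of an element of $H$ as a vector and a position. A move *visits* a point whose level is within 1 of the current level. It adds any member of $W^M$ to the vector, where $W$ is a specified subspace at that point. It ends at a position whose level is within 1 of the level of the point visited. The visited point may be replaced by any other point of its level without changing the positions.

Since $p<4D$, we can pass between any two positions in $D$ moves. Since $p>D$, we can do so while visiting $D$ distinct points. Using $W(\theta)$ at each of them gives, for any $\rho$, a word of $D$ moves that covers $V^M\times\{\rho\}$. We call it a *spanning word*.

Fix $\rho_0$ of level $2k$. For $\xi\in F^M$ put

$$x_\xi=(\xi f_1,0),\qquad y_\xi=(\xi f_2,\rho_0).$$

Let $K$ be the set of pairs of elements of $H$ whose vectors are both zero. Then $N=|F|^M$ and $|K|=|F|^2$.

*A context.* Fix $(a,b)$. For each of its colors, fix a move containing it and a point visited by that move. Place $a$ so that it starts at position $0$, and $b$ so that it ends at $\rho_0$. Say that $a$ then ends at $\rho_a$ and $b$ starts at $\rho_b$. Let $\Theta_1$ and $\Theta_2$ be the sets of points that $a$ and $b$ visit.

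The levels in $\Theta_1$ are within $2|a|-1$ of $0$, and those in $\Theta_2$ are within $2|b|-1$ of $2k$. As $p>4k$, the two sets are disjoint. Put

$$\Theta=\Theta_1\cup\Theta_2,\qquad U=\sum_{\theta\in\Theta}W(\theta),$$

and note that $|\Theta|\le k$.

We can travel from $\rho_a$ to $\rho_b$ in $D$ moves as follows. Retrace $a$ back to $0$, go to $\rho_0$ in $D-|a|-|b|\ge k+3$ moves, and retrace $b$ backwards. By replacing repeated or unwanted visits with visits to new points of the same level, we can arrange two things:

- the first $k+1$ moves visit a $(k+1)$-set $\gamma_1$ with $\gamma_1\cap\Theta=\Theta_1$;
- the last $k+1$ moves visit a $(k+1)$-set $\gamma_2$ with $\gamma_2\cap\Theta=\Theta_2$.

We define two words along this itinerary. Both use the zero space in the middle $D-2k-2\ge1$ moves. In the other moves, both use $W(\theta)$ at the points $\theta\in\Theta$.

The *diagonal word* uses the share $e(3,\gamma_1,\theta)$ at each $\theta\in\gamma_1\setminus\Theta$ in its first $k+1$ moves, and the zero space in all moves not yet specified. Its subspaces add up to

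$$E=U+\operatorname{span}(\text{block }(3,\gamma_1)).$$

Since $|\Theta|\le k$, we can choose a point of $\gamma_1\setminus\Theta$ and replace the share of this block at that point by $f_3$. So $E$ is spanned by the $J(\theta)$ with $\theta\in\Theta$, by $f_3$, and by a set of shares containing no whole block. Therefore

$$E\cap\operatorname{span}(f_1,f_2)=Ff_3.\tag{4}$$

The *narrow word* uses $e(1,\gamma_1,\theta)$ at each $\theta\in\gamma_1\setminus\Theta$ in its first $k+1$ moves, and $e(2,\gamma_2,\theta)$ at each $\theta\in\gamma_2\setminus\Theta$ in its last $k+1$ moves. The subspaces of these two parts add up to

$$A_i=\sum_{\theta\in\Theta_i}W(\theta)+\operatorname{span}(\text{block }(i,\gamma_i)),\qquad i=1,2.$$

In block $(i,\gamma_i)$, replace one share at a point outside $\Theta$ by $f_i$. The shares still needed to span $A_1$ and those needed to span $A_2$ form disjoint sets, and their union contains no whole block. The spaces $J(\theta)$ involved are distinct and number at most $k$. Therefore

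$$f_1\in A_1,\qquad f_2\in A_2,\qquad A_1\cap A_2=0.\tag{5}$$

*Safe words cover $H$.* Let $(v,\rho)\in H$. If $\rho\ne\rho_b-\rho_a$, a spanning word covering $(v,\rho)$ admits no route from any $x_\xi$ to any $y_\eta$, so it is safe.

Now let $\rho=\rho_b-\rho_a$. Write $\hat v=\rho_a\cdot v$ for the vector that $(v,\rho)$ adds when it is applied at position $\rho_a$. On a route from $x_\xi$ to $y_\eta$, the total vector $\hat v'$ added by the $D$ moves between $a$ and $b$ satisfies

$$\hat v'\in\eta f_2-\xi f_1+U^M.\tag{6}$$

There are three cases.

1. If $\langle\hat v\rangle\not\subseteq U+\operatorname{span}(f_1,f_2)$, refine a spanning word. By Lemma 4, (6) is then impossible, so (S1) holds.

2. If $\langle\hat v\rangle\subseteq U+Ff_3$, the diagonal word covers $(v,\rho)$. A route from $x_\xi$ to $y_\eta$ gives $\eta f_2-\xi f_1\in E^M$. By (4) we have $\xi=\eta$, so (S1) holds.

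3. Otherwise $\langle\hat v\rangle$ lies in $U+\operatorname{span}(f_1,f_2)\subseteq A_1+A_2$, but not in $U+Ff_3$. The narrow word covers $(v,\rho)$, and we refine it. By Lemma 4, (6) is impossible when $\xi=\eta$. On a route from $x_\xi$ to $y_\eta$, move $\mu=k+2$ of the narrow word leaves the vector unchanged. Working forwards from $x_\xi$ shows that this vector lies in $A_1^M$. Working backwards from $y_\eta$ shows that it lies in $A_2^M$. By (5) it is zero, so (S2) holds.

Theorem 3 now applies, with $|C|=M^{O(1)}$ and $n=|F|^{M\dim V+1}|C|$. An algorithm with $D+k$ steps must have $\beta\ge|F|^M/M^{O(1)}$. For large $M$ this exceeds $n^\delta$, where $\delta=1/(2\dim V)$. Finally, $D+k+1=\lfloor(3D-1)/2\rfloor$. ∎

Discussion. In an undirected graph, a walk can step out along one generator and return along another with the same label. The group $C$ need not notice this, although the vector has changed. We therefore allow the vector at the bottleneck to range over $k/2$ dimensions, and we give the sources slightly more dimensions than that.

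**Theorem 6.** *For every $D\ge3$ there are a $\delta>0$ and infinitely many undirected Cayley graphs of diameter $D$ on which every algorithm for global sum of width at most $n^\delta$ takes at least $\lfloor(9D+2)/7\rfloor$ steps.*

**Proof.** Put

$$k=\left\lfloor\frac{2D-5}{7}\right\rfloor,\qquad d=\left\lfloor\frac k2\right\rfloor+1,\qquad m=\left\lceil\frac k2\right\rceil,\qquad \ell=k+d .$$

Then $m\le k$ and $2\ell+m=\lfloor7k/2\rfloor+2\le D-1$. Let $R$ be trivial and let $F$ be a sufficiently large finite field.

*The space.* Let $V=P_1\oplus P_2\oplus V'$, where $\dim P_1=\dim P_2=d$ and $\dim V'=2k+m$. Thus $\dim V=2\ell+m$. Fix isomorphisms $f_i:F^d\to P_i$. Let $P_3$ be the image of $f_2-f_1$, and put $P=P_1\oplus P_2$.

Choose $3k(k+1)$ Vandermonde vectors in $V'$, so that any $2k+m$ of them are independent. Divide them into sets of $k$, indexed by pairs $(\tau,o)$ with $1\le\tau\le3$ and $0\le o\le k$. Let $A(\tau,o)$ be the span of $P_\tau$ and the set indexed by $(\tau,o)$. It has dimension $\ell$.

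Choose a basis of each $A(\tau,o)$. We call this basis the *block* $(\tau,o)$, and we call its members *directions*. We can arrange the following.

**(G)** Any $2k+m$ or fewer directions, with at most $k$ from each block, are independent modulo $P$.

Indeed, a given selection of directions becomes independent modulo $P$ if we set its members equal to distinct Vandermonde vectors from their own spaces. So its independence follows from the nonvanishing of a nonzero polynomial in the coordinates of the directions. The same is true of the requirement that each block be a basis. The number and degrees of these polynomials are bounded in terms of $k$, so for large $F$ they can all be made nonzero at once.

By (G), $P_\tau$ and any $k$ directions of the block $(\tau,o)$ span $A(\tau,o)$.

*The moves.* These are $\{0\}$ and the sets $(Fe)^M$, where $e$ is a direction. For every color, fix a direction whose move contains it, using the same direction for a color and its inverse. For $\xi\in(F^d)^M$ put

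$$x_\xi=f_1\xi,\qquad y_\xi=f_2\xi,$$

and let $K=\{(v,v):\dim\langle v\rangle\le d-1\}$. Then $N=|F|^{dM}$ and $|K|=O(|F|^{(d-1)M})$.

*A context.* Fix $(a,b)$, and put $h=|a|+|b|$ and $r=\lfloor(k-h)/2\rfloor$. Let $\Lambda_1$ and $\Lambda_2$ be the sets of directions of the colors of $a$ and of $b$. Let $U$ be the span of $\Lambda_1\cup\Lambda_2$. There are $k+1$ indices $o$, so we can fix one whose three blocks contain none of these directions.

An expansion has at most $r$ inserted pairs. Hence, on a route from $x_\xi$ to $y_\eta$, the total $v'$ added by the colors of $\pi$ satisfies

$$v'\in f_2\eta-f_1\xi+(U+U')^M,\tag{7}$$

where $U'$ is spanned by at most $r$ directions.

*Safe words cover $H$.* Let $v\in V^M$. Suppose first that $\langle v\rangle\subseteq P_3+U+U_0$ for some $U_0$ spanned by at most $r$ directions. Form $\pi$ from the moves of the block $(3,o)$, of $\Lambda_1\cup\Lambda_2$, and of these further directions. There are at most $\ell+k\le D$ of them, and we pad with zero moves. This word covers $v$.

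On a route from $x_\xi$ to $y_\eta$ we have $f_2\eta-f_1\xi\in E^M$, where $E$ is spanned by $A(3,o)$ and at most $h+2r\le k$ directions from other blocks. By (G), $E$ is spanned by $P_3$ and at most $2k$ directions that are independent modulo $P$. So $E\cap P=P_3$, which forces $\xi=\eta$. Thus (S1) holds.

Now suppose that there is no such $U_0$. Assume that $|\Lambda_1|\ge|\Lambda_2|$. The other case is symmetric, with the set $\Lambda$ below placed after the zero moves. Choose a set $\Lambda$ of $m$ directions, outside the blocks with index $o$, that contains $\min(m,|\Lambda_1|)$ members of $\Lambda_1$. Let $\pi$ consist, in order, of

- the moves of the block $(1,o)$,
- the moves of $\Lambda$,
- $D-2\ell-m\ge1$ zero moves,
- the moves of the block $(2,o)$.

The span of these directions contains $P$, and by (G) it contains $2k+m$ vectors independent modulo $P$. So it is $V$, and $\pi$ covers $v$. Refine $\pi$. By Lemma 4 and (7), a route with $\xi=\eta$ would give $\langle v\rangle\subseteq P_3+U+U'$, which we have excluded.

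Let $\mu$ be the index of the first zero move. At least $\ell>k$ moves lie on each side of it, so $k<\mu\le D-k$. Consider a route from $x_\xi$ to $y_\eta$. Each inserted pair lies wholly before or wholly after move $\mu$. Let $A_1$ be spanned by the block $(1,o)$, by $\Lambda\cup\Lambda_1$, and by the directions of the earlier pairs. Let $A_2$ be spanned by the block $(2,o)$, by $\Lambda_2$, and by the directions of the later pairs. Since $P_i\subseteq A_i$, the vector at move $\mu$ lies in $(A_1\cap A_2)^M$. Since $A_1+A_2=V$,

$$\dim(A_1\cap A_2)\le\max(0,|\Lambda_1|-m)+|\Lambda_2|+r .$$

If $|\Lambda_1|\le m$, the first two terms add up to $|\Lambda_2|\le h/2$. Otherwise they add up to at most $h-m\le h/2$. The dimension is therefore at most $k/2$, and hence at most $d-1$. Thus (S2) holds.

By Theorem 3, an algorithm with $D+k$ steps has $\beta\ge|F|^M/M^{O(1)}$. For large $M$ this exceeds $n^\delta$, where $\delta=1/(2D)$. Finally, $D+k+1=\lfloor(9D+2)/7\rfloor$. ∎

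The bounds carry over to the factorization of the all-ones matrix, which is Problem B of [1] and the subject of [2] and [3].

**Corollary 7.** *Suppose that the all-ones matrix is a product of $t$ real matrices, each supported on the edges and the diagonal. Then $t\ge\lfloor(3D-1)/2\rfloor$ for the graphs of Theorem 5, and $t\ge\lfloor(9D+2)/7\rfloor$ for the graphs of Theorem 6.*

**Proof.** Applying the factors in turn to the vector of values is a linear algorithm of width 1 with $t$ steps. ∎

We finish with an upper bound. Its last step plays the same role as the last step of Faber's algorithm for diameter 2 [1; Theorem 6]. It uses messages a logarithmic factor longer than those allowed in [1].

**Theorem 8.** *On every vertex transitive directed graph of diameter $D\ge2$, global sum can be done in $2D-2$ steps with width $20\ln n$.*

**Proof.** Let $r=D-2$. By transitivity and double counting, all out-balls and all in-balls of radius $r$ have the same size $q$. Make each vertex a *hub* independently with probability $\min(1,3\ln n/q)$. A given out-ball contains no hub with probability at most $n^{-3}$. By the Chernoff bound, a given in-ball contains more than $20\ln n$ hubs with probability at most $(3e/20)^{20\ln n}\le n^{-3}$. So we can fix a set of hubs for which neither event occurs at any vertex.

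Let each vertex that is not a hub choose an out-neighbor closer to the set of hubs. This gives a forest of depth at most $r$. In $r$ steps, each hub collects the subtotal of its tree.

During the next $r+1$ steps, every vertex sends all the hub subtotals that it knows, in a fixed order. These come from hubs in its in-ball of radius $r$, so there are at most $20\ln n$ of them. Afterwards each subtotal is known at every vertex within distance $D-1$ of its hub.

For each vertex $y$ and each hub other than $y$, choose one in-neighbor of $y$ that knows the subtotal of that hub. In the last step, each in-neighbor sends to $y$ the sum of the subtotals assigned to it. Then $y$ adds these numbers, and its own subtotal if it is a hub. The number of steps is $r+(r+1)+1=2D-2$. ∎

**Corollary 9.** *At width $20\ln n$, the largest number of steps needed for global sum on a vertex transitive graph of diameter 3 is exactly 4. This holds for directed and for undirected graphs.*

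**Proof.** Take $D=3$ in Theorems 6 and 8. ∎

**Remark.** For large $D$, the worst ratio of time to diameter lies between $3/2-o(1)$ and $2$ for directed vertex transitive graphs, and between $9/7-o(1)$ and $2$ for undirected ones. We have not determined it. Our graphs have degree growing with $n$ and their groups are nonabelian, so the results also leave Problem A open for graphs of a fixed small degree and for circulants.
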